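# A Short Proof of the 1/3 Bound for Crossing Supermodular Directed Network LPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the cut LP for covering an integer-valued crossing supermodular function by directed edges, with integral bounds on the variables. Gabow proved that each nonzero extreme point has an entry of at least 1/3, so that iterated rounding is a 3-approximation. We give a short, self-contained proof. It replaces the inductive analysis of a laminar family by a count of connected components in a doubled tree. We also show that the bound is tight, using an example on eight vertices.

## 1 Introduction

An analysis of iterated rounding has to find a large entry in an extreme point. In undirected network design, a brief count of edge ends produces an entry of at least 1/3, and a finer count gives 1/2 [7]. For directed graphs with crossing supermodular requirements the right constant is 1/3, but Gabow's proof [6] is much more involved than the brief count. This paper shows that the brief count works for directed graphs too, once it is carried out in a suitable auxiliary graph.

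### Previous Work

The method is due to Jain [7]. He uncrosses the tight constraints into a laminar basis and distributes the ends of the edges over its tree. If all values are below 1/3, a leaf gets four ends, which is enough for itself and one branching node. A node with a single child gets two ends, by linear independence and integrality. Simpler proofs of Jain's sharp bound of 1/2 appear in [1, 3, 9]. These proofs concern undirected graphs.

Melkonian and Tardos [8], building on Jain and on Frank [5], obtained the corresponding basis for directed graphs and proved a bound of 1/4. Here some sets of the laminar family constrain their in-degree and others their out-degree. Jain's argument breaks down at a node whose only child is of the opposite kind.

Gabow [6] overcame this difficulty and proved the tight bound of 1/3. He distinguishes two types of single-child nodes and gives rules that make edge ends available to each type. He then constructs two kinds of expansions of boundary vectors, over overlapping subtrees, by an induction with three cases. This is the closest work to ours, and we know of no simpler earlier proof.

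### Our Results

We reprove Gabow's main theorem [6, Theorem 3.1] in full. It applies to any integer-valued crossing supermodular function on a crossing family, with any nonnegative integral bounds on the edges. We derive it from a structural statement: at a nonintegral extreme point, some tight set is entered by just two or three fractional edges.

The new step is to glue together two oppositely directed copies of the tree of the basis. Each basis set then becomes one arc, and each fractional edge becomes a directed path. Deleting the arcs of the basis sets breaks the graph into pieces. One identity shows that every piece contains two path ends, and the number of pieces is bounded below by counting nodes and arcs. No availability rules, expansions or induction on the tree are needed.

The other ingredients are borrowed. The count of ends, and the use of independence and integrality to find two of them, are Jain's. Applying this reasoning to signed sums of many directed boundary vectors is Gabow's idea. The tree representation of a cross-free family, and uncrossing against a potential, go back to Edmonds and Giles [4].

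Section 2 states the problem and the algorithm. Section 3 proves the theorem. Section 4, which is independent of that proof, gives a small replacement for Gabow's tight example.

### Terminology

The given digraph is $G=(V,E)$, and parallel edges are allowed. An edge *enters* $S$ if its head is in $S$ and its tail is not. We write $\vec\rho(S)\in\{0,1\}^E$ for the incidence vector of the edges entering $S$. Checking one edge at a time gives the componentwise inequality

$$\vec\rho(S)+\vec\rho(T)\ \ge\ \vec\rho(S\cap T)+\vec\rho(S\cup T).\tag{1}$$

A subscript $F\subseteq E$ restricts a vector to the coordinates in $F$. Auxiliary graphs have *nodes* and *arcs*, and their connected components ignore directions. A *leaf* of a rooted tree is a node without children.

## 2 The Directed Cut Problem

Two subsets $S,T$ of $V$ *cross* if none of $S\cap T$, $S-T$, $T-S$, $V-(S\cup T)$ is empty. We are given a *crossing family* $\mathcal C\subseteq 2^V$ and a *crossing supermodular* function $f:\mathcal C\to\mathbf Z$. This means that whenever $S,T\in\mathcal C$ cross, both $S\cap T$ and $S\cup T$ are in $\mathcal C$ and

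$$f(S)+f(T)\le f(S\cap T)+f(S\cup T).$$

We are also given costs $\vec c\ge\vec 0$ and integral bounds $\vec 0\le\vec l\le\vec u$, where entries of $\vec u$ may be infinite. The problem is to find a cheapest integral solution to

$$(LP)\qquad \text{minimize } \vec c\cdot\vec x\quad\text{subject to}\quad \vec x\cdot\vec\rho(S)\ge f(S)\ \ (S\in\mathcal C),\qquad \vec l\le\vec x\le\vec u.$$

For a feasible $\vec x$, a set $S\in\mathcal C$ is *tight* if $\vec x\cdot\vec\rho(S)=f(S)$. An edge $e$ is *fractional* if $x_e\notin\mathbf Z$.

As examples, let $\mathcal C$ consist of all nonempty proper subsets of $V$. Taking $f\equiv k$ gives the minimum cost $k$-edge connected spanning subgraph problem (*$k$-ECSS*). In *$k$-EC augmentation* some *base edges* are already present, $E$ consists of the *candidate edges*, and $f(S)$ is $k$ minus the number of base edges entering $S$.

The algorithm is *round-the-highest* [8, 6]. It finds an optimum extreme point $\vec x$ and takes the set $R$ of edges with $x_e=\|\vec x\|_\infty$. Each $e\in R$ receives the final value $\lceil x_e\rceil$. The algorithm then continues on $E-R$ with the requirements

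$$f'(S)=f(S)-\sum_{e\in R,\ e\text{ enters }S}\lceil x_e\rceil ,$$

and stops when no edge is left.

## 3 Lower Bound for Extreme Points

**Theorem 3.1** *The following hold for every feasible instance of (LP).*

*(i) At any nonintegral extreme point, some tight set is entered by either two or three fractional edges.*

*(ii) Every nonzero extreme point $\vec x$ satisfies $\|\vec x\|_\infty\ge 1/3$.*

*(iii) Round-the-highest returns a feasible integral solution costing at most 3 times the optimum of (LP).*

Fix a nonintegral extreme point $\vec x$. Let $F$ be its set of fractional edges and let $q=|F|\ge1$. Since $f$ and the entries of $\vec x$ outside $F$ are integral,

$$\vec x_F\cdot\vec\rho_F(S)\in\mathbf Z\qquad\text{for every tight set } S.\tag{2}$$

We start with the usual basis [8], including a proof for completeness. (Belgi and Nutov [2] also obtain a basis by uncrossing against a potential, in the setting of bisets.)

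**Lemma 3.2** *There is a family $\mathcal B$ of $q$ tight sets, no two crossing, whose vectors $\vec\rho_F(S)$ form a basis of $\mathbf R^F$.*

**Proof:** Call $\vec\rho_F(S)$ a *tight vector* if $S$ is tight. The tight vectors span $\mathbf R^F$. Otherwise we could move $\vec x_F$ slightly in both directions along a nonzero vector orthogonal to all of them. This preserves feasibility, as no fractional edge is at a bound, and so contradicts extremality.

Hence some combination $\vec g=\sum_{S\text{ tight}} y_S\,\vec\rho_F(S)$, with nonnegative integers $y_S$, lies in no proper subspace spanned by tight vectors. Indeed there are finitely many such subspaces, and membership in one of them forces a nonzero linear form in $y$ to vanish. The product of these forms is a nonzero polynomial, so it is nonzero at some nonnegative integral point.

View $y$ as a multiset of tight sets. If two members $S,T$ cross, then (1) gives

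$$f(S)+f(T)\ \ge\ \vec x\cdot\big(\vec\rho(S\cap T)+\vec\rho(S\cup T)\big)\ \ge\ f(S\cap T)+f(S\cup T)\ \ge\ f(S)+f(T).$$

So $S\cap T$ and $S\cup T$ are tight, and (1) is an equality on $F$, where $\vec x$ is positive. Replace $S,T$ by $S\cap T,S\cup T$. This preserves $\vec g$ and the number of members, and strictly increases the sum of their squared sizes. Repeating the step must therefore end in a multiset with no crossing pair. The span of its vectors contains $\vec g$, so it is $\mathbf R^F$. Choose a basis among them. $\square$

### The Doubled Tree

Fix a vertex $r$. For $S\in\mathcal B$ let $S^\circ$ be whichever of $S$ and $V-S$ omits $r$. These sets are nonempty. Any two are nested or disjoint, since they do not cross and both omit $r$. Let $\mathcal T$ be their inclusion tree, with $V$ added as the root. If a set occurs twice, because $S$ and $V-S$ are both in $\mathcal B$, subdivide the tree edge above it so that each occurrence has its own node. Thus $\mathcal T$ has $q+1$ nodes. The nodes containing a vertex $v$ form a path from the root down to a node $\pi(v)$.

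Take two copies of $\mathcal T$, one directed up toward the root and the other directed down. **Glue the two copies together at the root and at every node with at least two children.** The result is a connected digraph $H$ with $2q$ arcs. Each nonroot node of $\mathcal T$ contributes an *up arc* to its parent and a *down arc* from its parent.

For each $S\in\mathcal B$ we *mark* one arc $a_S$. It is the down arc of $S^\circ$ if $S^\circ=S$, and the up arc of $S^\circ$ otherwise. This leaves $q$ arcs unmarked.

Now let $e=vw$ be a fractional edge. It enters some set of the basis, so $\pi(v)\ne\pi(w)$. Follow the tree path from $\pi(v)$ to $\pi(w)$, using up arcs to ascend and down arcs to descend. If the path does both, it turns at a node with at least two children, where the copies are glued. So these arcs form a directed path $P_e$ in $H$. It uses the down arc of a node $X$ exactly when $e$ enters $X$, and the up arc of $X$ exactly when $e$ enters $V-X$. Therefore

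$$P_e\text{ contains }a_S\iff e\text{ enters }S.\tag{3}$$

Put one *token* on the first node of each $P_e$ and one on its last node. There are $2q$ tokens in all. A *piece* is a connected component of the graph obtained from $H$ by deleting the marked arcs. Let $\lambda$ be the number of leaves of $\mathcal T$, so $\lambda\le q$.

**Lemma 3.3** *(i) There are at least $q-\lambda+2$ pieces.*

*(ii) Every piece holds at least two tokens.*

*(iii) If $S^\circ$ is a leaf, one of its copies is a piece by itself. The number of tokens on it equals the number of fractional edges entering $S$.*

**Proof:** (i) At most $\lambda-1$ nodes of $\mathcal T$ have two or more children, so at most $\lambda$ nodes are glued. Thus $H$ has at least $2(q+1)-\lambda$ nodes. Each of the $q$ unmarked arcs reduces the number of components by at most one.

(ii) For a piece $K$ define

$$\vec z=\sum_{a_S\text{ enters }K}\vec\rho_F(S)\ -\sum_{a_S\text{ leaves }K}\vec\rho_F(S).$$

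Only marked arcs enter or leave $K$. So by (3), $z_e$ is the number of times $P_e$ enters $K$ minus the number of times it leaves $K$. This is $\pm1$ if exactly one end of $P_e$ is in $K$, and $0$ otherwise.

Since $H$ is connected and has at least two pieces, some arc enters or leaves $K$. Linear independence then gives $\vec z\ne\vec0$. By (2), $\vec x_F\cdot\vec z$ is an integer, whereas no single term $\pm x_e$ with $e\in F$ is an integer. So $\vec z$ has at least two nonzero entries, and each accounts for a token in $K$.

(iii) A leaf is not glued, so its copy incident to $a_S$ meets no other arc. This copy is therefore a piece, and $P_e$ has an end there exactly when it contains $a_S$. Apply (3). $\square$

**Proof of Theorem 3.1:** (i) Suppose each of the $\lambda$ pieces of Lemma 3.3(iii) holds at least four tokens. Counting two tokens for every piece, and two more for each of these, gives

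$$2q\ \ge\ 2(q-\lambda+2)+2\lambda\ =\ 2q+4,$$

a contradiction. So one of them holds two or three tokens. The corresponding tight set is entered by that many fractional edges.

(ii) If $\vec x$ is nonzero and integral, it has an entry of at least 1. Otherwise take the set given by (i). Its two or three fractional entering edges have positive values, whose sum is an integer by (2). One of these values is at least $1/3$.

(iii) We use induction on $|E|$, the case $E=\emptyset$ being trivial. An optimum extreme point $\vec x$ exists because costs and variables are nonnegative. By (ii), each $e\in R$ has $x_e=0$ or $x_e\ge1/3$, and so $\lceil x_e\rceil\le3x_e$. The value $\lceil x_e\rceil$ respects the bounds on $e$, since they are integral.

The function $f'$ is integer-valued, and it is crossing supermodular by (1). The vector $\vec x_{E-R}$ is feasible for the residual LP. By induction the algorithm meets the requirements $f'$ at cost at most $3\,\vec c_{E-R}\cdot\vec x_{E-R}$. Adding the edges of $R$ meets the requirements $f$, at total cost at most $3\,\vec c\cdot\vec x$. $\square$

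## 4 A Small Tight Example

Gabow [6, Theorem 4.1] showed that the constants $1/3$ and $3$ are best possible, using recursively composed modules. We keep his plan of fixing the tight sets, adding base edges and perturbing the costs. A single graph with eight vertices and thirteen candidate edges replaces the modules.

**Theorem 4.1** *For every integer $k\ge1$ and every $\epsilon>0$, there are arbitrarily large instances of directed $k$-EC augmentation in which the unique optimum of (LP) has all entries equal to $1/3$. On them, round-the-highest pays at least $(3+39\epsilon)/(1+39\epsilon)$ times the integral optimum. The same bound on the ratio holds for the corresponding $k$-ECSS instances.*

**Proof:** Write $[j]=\{1,\dots,j\}$ and take $V=[8]$. We denote edges and paths by strings of vertices. The base edges are $k-1$ copies of the cycle $123456781$, together with the *zigzag* edges $21,23,43,45,65,67,87$. The candidate edges, each with bounds 0 and 1, are

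$$12,\ 14,\ 16,\ 31,\ 32,\ 38,\ 52,\ 54,\ 58,\ 74,\ 76,\ 78,\ 86.$$

Table 1 lists thirteen sets. Each is entered once by the cycle and by no zigzag edge, so its requirement is 1.

| set | entering candidates | set | entering candidates |
|---|---|---|---|
| $\{2\}$ | 12, 32, 52 | $V-\{1\}$ | 12, 14, 16 |
| $\{4\}$ | 14, 54, 74 | $V-\{3\}$ | 31, 32, 38 |
| $\{6\}$ | 16, 76, 86 | $V-\{5\}$ | 52, 54, 58 |
| $\{8\}$ | 38, 58, 78 | $V-\{7\}$ | 74, 76, 78 |
| $[2]$ | 31, 32, 52 | $V-[3]$ | 14, 16, 38 |
| $[4]$ | 52, 54, 74 | $V-[5]$ | 16, 38, 58 |
| $[6]$ | 74, 76, 86 | | |

Table 1: The tight sets.

*Uniqueness.* The vector with all entries $1/3$ makes these sets tight. Conversely, suppose they are all tight. Comparing triples that share two edges gives

$$x_{31}=x_{12}=x_{38}=x_{52}=x_{14}=x_{58}=x_{74}=x_{16}=x_{78}=x_{86}.$$

The set $V-\{1\}$ makes the common value $1/3$. The sets $\{2\},\{4\},\{6\}$ then give $x_{32}=x_{54}=x_{76}=1/3$.

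*Feasibility.* The cycle enters every nonempty proper set $S$. So if $f(S)>0$, then $f(S)=1$ and no zigzag edge enters $S$. We claim that at least three candidates enter such a set.

Let $j$ be the first index for which $S$ contains exactly one of $j,j+1$. The zigzag edge between them forces $S$ to contain the even one. Thus for odd $j$ the set $S$ contains $j+1$ and misses $[j]$. For even $j$ it contains $[j]$ and misses $j+1$. In each case Table 2 gives three edge-disjoint paths from $V-S$ to $S$, made of candidate and zigzag edges. Each must enter $S$ on a candidate, which proves the claim. So the vector with all entries $1/3$ is feasible.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| first path | 12 | 31 | 14 | 52 | 16 | 74 | 38 |
| second path | 1432 | 32 | 1654 | 54 | 386 | 76 | 58 |
| third path | 1652 | 38652 | 3874 | 5874 | 5876 | 786 | 78 |

Table 2: Paths entering $S$.

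*Costs.* Let $\vec c=\vec\rho(\{2\})+\epsilon\sum\vec\rho(S)$, where the sum is over the sets of Table 1. Any feasible vector costs at least $1+13\epsilon$, with equality exactly when all thirteen sets are tight. So the unique optimum has all entries $1/3$, and round-the-highest buys every candidate, paying $3+39\epsilon$. By the claim, omitting the two candidates 32 and 52 leaves a feasible integral solution. It costs at most $1+39\epsilon$.

In the $k$-ECSS instance the base edges become variables of cost 0, bounded by their multiplicities. As long as only base edges have been fixed, the previous optimum remains feasible on the remaining edges, and each set of Table 1 still needs weight 1 from the candidates. So every optimum equals $1/3$ on all candidates, and they are rounded up together.

Finally, take any number of copies of the instance and identify their vertices numbered 1. A weighting of this graph is $k$-edge connected exactly when it is so on each copy. Hence the LP is a product of copies of the LP above, and all the conclusions carry over. $\square$
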